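# One Shared Model and Local Supervisors Match Full Personalization up to the Error of Client Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel methods for personalized federated learning add the logits of a small local supervisor to those of a collaboratively trained model. We ask how much cross-entropy this structure gives up against a separate model for every client. The answer is governed by the supervisor's *identification error*: its Kullback–Leibler error in estimating the density ratio between the client's data and the pooled data.

For arbitrary distributions, arbitrary personalized models and bounded supervisors, we construct one shared model with which every client loses at most its own identification error, plus an arbitrarily small slack. Suppose ratios and supervisors are bounded by $B$ and there are $k$ labels. Then $O(B\ln k/\varepsilon)$ of the personalized models suffice for four times that error plus $\varepsilon$, however many clients there are.

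With finite classes and i.i.d. sampling, both parts can be learned at fast rates, in expectation for each client. A client's own examples pay only for its supervisor class, and the pooled examples pay for the model classes. Neither convexity nor realizability is assumed. Worst-case lower bounds show that each term is needed. The results are statistical and give no privacy or communication guarantee.

## 1. Introduction

Clients in federated learning hold differently distributed data, so a single predictor may serve some of them badly. Personalized federated learning (pFL) therefore splits a predictor into shared and local parts. Serial methods place a local head on a shared backbone [7]. Parallel methods add the outputs of two models [1, 5].

FedSimSup, proposed by Liu *et al.* [15], is a recent parallel method. Each client trains a small supervisor with an architecture of its own choice. The server keeps an inter-learning model for each client and mixes these models according to the cosine similarity of label proportions. The aim is to remove the conflict between personalization and generalization. The accompanying theorem, however, bounds gradient norms and does not compare the resulting predictor with any other.

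The question behind the design thus remains. Can a small additive supervisor do the work of a complete personalized model, and what must it learn in order to do so? The question is hardest under misspecification, when the best models for different clients can be unrelated functions.

We show that it is enough for the supervisor to recognize its client's labeled examples among those of the federation. Our contributions are as follows.

- **Merging.** Any personalized models can be merged into one shared model, at a cost to each client of its identification error plus an arbitrarily small slack. The coefficient of this error is one and cannot be reduced (Theorem 1).
- **Size.** If ratios and supervisors are bounded by $B$, a shared model built from $4B\ln k/\varepsilon$ models and their supervisors costs at most four times the identification error plus $\varepsilon$. This order is optimal in the worst case for bias-vector supervisors and large $k$ (Theorem 2).
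- **Learning.** Consider finite classes and $N$ i.i.d. examples, of which client $i$ holds $m_i$ on average. Its expected excess cross-entropy is
$$O\Big(A_i+\frac{\ln|\mathcal S_i|}{m_i}+\frac{B(1+\ln J)}{N}\Big).$$
Here $A_i$ is the least identification error in its supervisor class $\mathcal S_i$, and $J$ is the total size of the model classes. A compact shared model attains the same rate up to a logarithm (Theorem 3). Theorem 4 gives lower bounds for the estimation terms.
- **Similarity.** Under label skew with known proportions, the similarity that determines a client's minimax rate is the largest ratio of its label proportions to the pooled ones, provided that the class and the sample are large enough (Sec. 5).

## 2. Related Work

**Additive personalization.** Agarwal *et al.* [1] bound the regret of shared-plus-local models for convex smooth losses. Their regret is averaged over clients, and their benchmark is itself additive. Our guarantees hold for each client, against a benchmark that shares nothing. *Logit adjustment* [19], used for pFL in [5], is exact when the shared model is the true posterior, which we do not assume. Bickel *et al.* [2] obtain joint density ratios from a task discriminator and use them to train a separate model for each task.

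**Combining predictors.** *Multiple-source adaptation* combines source models through densities [16] or a domain classifier [8]. It bounds the loss of one predictor in terms of the largest source loss, and estimation error enters [8] through multiplicative Rényi factors. Our bound is additive and preserves each client's own loss. Our use of Brouwer's theorem follows [16].

Li and Lin [14] combine classifiers on label subsets through a *Markov chain*, and show that compatible classifiers are recovered exactly. Our stationary merge extends their chain to general supervisors, and we prove a loss guarantee for incompatible models. The chain is also related to pseudo-Gibbs sampling [17] and to the swap-regret reduction [3]. That incoherent conditional forecasts are dominated by coherent ones is a classical theme [9].

**Simultaneous guarantees.** *Multi-group learning* competes with the best model on each group, using decision lists [10, 21] or sleeping experts [21]. Recent work gives oracle-efficient learners [18] and fast rates [20]. There, membership is a known function of the input. Here it is unknown and depends on the label being predicted. Our patch extends the decision-list update to this case. *Universal adaptability* [13] concerns covariate shift, and *omniprediction* [11, 12] concerns a given family of losses.

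For known supervisors, the closest result is that of Chernov and Vovk [6], who obtain constant regret for several mixable proper losses at once. Our stationary learner applies their principle with an explicit multiclass forecast. The weight updates are of the type in [4], and the supervisors are standard Bayesian mixtures [22]. To our knowledge, the reduction to identification error, the compact learner for label-dependent membership and the lower bounds for the parallel structure are new.

## 3. Method

### 3.1. Problem Formulation

There are $n$ clients with distributions $P_i$ on $\mathcal X\times[k]$, where $k\ge2$, and weights $\alpha_i>0$ that sum to one. Put
$$P=\sum_i\alpha_iP_i,\qquad r_i=\frac{dP_i}{dP}.$$
Then $\alpha_ir_i(x,y)$ is the probability that a pooled example $(x,y)$ came from client $i$. Let $B_i$ be an upper bound on $r_i$.

A *model* $h$ maps inputs to probability vectors. Its loss on client $i$ is $L_i(h)=\mathbb E_{P_i}[-\ln h(y|x)]$. A *shared model* $p$ is a model with positive entries. A *supervisor* is a nonnegative function $w(x,y)$, and it is a *bias vector* if it does not depend on $x$. All functions are measurable. We often suppress $x$ and write $\langle p,w\rangle=\sum_yp(y)w(y)$.

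The parallel prediction is
$$(p\odot w)(y)=\frac{p(y)w(y)}{\langle p,w\rangle}=\operatorname{softmax}(\ln p+\ln w)_y. \tag{1}$$
This is the sum of logits used in [15]. Where $w(x,\cdot)\equiv0$, we set $p\odot w=p$.

The *identification error* of $w$ for client $i$ is
$$D_i(w)=\mathbb E_P\,d(r_i,w),\qquad d(a,b)=a\ln\frac ab-a+b. \tag{2}$$
It vanishes at $w=r_i$, and it equals $\mathrm{KL}(P_i\|wP)$ when $\mathbb E_Pw=1$. It involves none of the personalized models.

A federation has *label skew* if $P_i(dx,y)=\pi_i(y)Q(dx|y)$ for a common $Q$. The Dirichlet and pathological partitions simulate this case. With $\bar\pi=\sum_i\alpha_i\pi_i$, the ratio $r_i=\pi_i/\bar\pi$ is then a bias vector. Labels with $\bar\pi(y)=0$ are discarded.

### 3.2. Merging under Supervisors

Given a shared model $p$, define the *gain* of a pair $(h,w)$ by
$$F(x,y)=\frac{\langle p,w\rangle\,h(y)}{p(y)}-w(y). \tag{3}$$
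Where $w(y)>0$, this equals $w(y)\big(h(y)/(p\odot w)(y)-1\big)$. It is therefore positive exactly when $h$ gives $y$ more probability than the parallel prediction does.

Take finitely many pairs $(h_j,w_j)$, weights $\mu_j\ge0$ and a slack $\theta>0$. For each $x$, consider the continuous-time Markov chain on labels that jumps from $z$ to $y$ at rate
$$\sum_j\mu_jw_j(z)h_j(y)+\theta/k. \tag{4}$$
The supervisors select a client from the current label, and that client's model selects the next label. The *stationary merge* $p_\mu(\cdot|x)$ is the stationary distribution of this chain. Computing it requires one $k\times k$ linear system.

### 3.3. Compact Shared Models

A pair $(h,w)$ belonging to client $i$ can also *patch* a shared model. With $R=1+F/(4B_i)$, define
$$\operatorname{patch}(p)(y)=p(y)R(y)=\Big(1-\frac{w(y)}{4B_i}\Big)p(y)+\frac{\langle p,w\rangle}{4B_i}h(y). \tag{5}$$
If $w\le B_i$, then $R\ge3/4$ and the result is again a shared model. Each patch stores one model and one supervisor.

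Given a distribution $\lambda$ on pairs and an integer $T\ge1$, a *random patch list* is generated as follows. Let $p_0$ be uniform. For $s=1,\dots,T$, draw $j_s\sim\lambda$ independently and set
$$p_s=\frac{T}{T+1}\operatorname{patch}_{j_s}(p_{s-1})+\frac1{k(T+1)}. \tag{6}$$
Return $p_s$ for a uniformly random $s\in\{0,\dots,T-1\}$.

### 3.4. FedIdSup Algorithm

Client $i$ chooses a supervisor class $\mathcal S_i$ and a model class $\mathcal H_i$. These may differ freely between clients. Let $j=(i,h)$ range over the $J=\sum_i|\mathcal H_i|$ indices with $h\in\mathcal H_i$. In round $t$, index $j$ stands for the pair $(h,w_i^t)$.

**Algorithm 1** FedIdSup (federated learning with identifying supervisors)

1. Set $W_j=1/J$ for all $j$.
2. For $t=1,\dots,N$:
   - Compute the supervisors $w_i^t$ from the earlier examples.
   - Normalize $W$ to a distribution $\lambda^t$, and form the shared model $p^t$.
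   - Observe the example $(X_t,Y_t)$ and its owner $I_t$.
   - Set $W_j\leftarrow W_jU_j^t$ for all $j$.
3. Return $(\hat p,\hat w_1,\dots,\hat w_n)=(p^\tau,w_1^\tau,\dots,w_n^\tau)$ for a uniformly random $\tau\in[N]$.

**Supervisor Update.** Let $Z_i^t$ be the indicator of $I_t=i$, multiplied by an independent fair bit. Start from the uniform prior on $\mathcal S_i$. Regard $w$ as the hypothesis that $Z_i^t$ is Bernoulli with mean $\alpha_iw(X_t,Y_t)/2$. Then $w_i^t$ is the posterior mean of $w$ before round $t$. If all likelihoods vanish, use any fixed member of $\mathcal S_i$.

**Server Update.** Let $R_j^t$ be the factor $R$ of Eq. (5) for pair $j$ and model $p^t$, evaluated at $(X_t,Y_t)$. There are two modes.

- *Stationary mode.* The model $p^t$ is the stationary merge with $\mu_j=\lambda_j^t/(4B_i)$ and $\theta=1/N$. Set $U_j^t=R_j^t$.
- *Compact mode.* The model $p^t$ is a fresh random patch list drawn from $\lambda^t$. Set $U_j^t=1+\kappa\ln R_j^t$, where $\kappa=1/(2+\Lambda)$ and $\Lambda=\ln(k(T+1))$.

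Unlike in FedSimSup, the supervisors are used inside the shared model. Under label skew with known proportions, they contain only those proportions, which FedSimSup also collects.

## 4. Analysis of FedIdSup

### 4.1. Assumptions

**Assumption 1** (Bounded Ratios). *Numbers $B_i$ with $r_i\le B_i\le1/\alpha_i$ are known, and the supervisors of client $i$ take values in $[0,B_i]$.*

The choice $B_i=1/\alpha_i$ is always valid, so this assumption excludes no distributions.

**Assumption 2** (Sampling). *The weights $\alpha$ are known. The data are $N\ge2$ independent triples with $I_t\sim\alpha$ and $(X_t,Y_t)\sim P_{I_t}$. We write $m_i=\alpha_iN$.*

**Assumption 3** (Finite Classes). *The classes $\mathcal S_i$ and $\mathcal H_i$ are finite and do not depend on the sample.*

For networks with finite-precision weights, the logarithm of the class size is at most the number of stored bits. We assume no convexity, no bound on the loss, and no relation between $\mathcal H_i$ and the true posterior.

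### 4.2. Main Theorems

All proofs are in Sec. 7.

**Theorem 1** (Merging). *Suppose Assumption 1 holds. Let $h_i$ be arbitrary models, $w_i$ arbitrary supervisors and $\theta>0$. For a probability vector $\lambda$, let $p_\lambda$ be the stationary merge of the pairs $(h_i,w_i)$.*

*(a) For every $\lambda$,*
$$\sum_i\lambda_iL_i(p_\lambda\odot w_i)\le\sum_i\lambda_i\big[L_i(h_i)+D_i(w_i)\big]+\theta .$$

*(b) For some $\lambda$, simultaneously for all $i$,*
$$L_i(p_\lambda\odot w_i)\le L_i(h_i)+D_i(w_i)+\theta. \tag{7}$$

*(c) The coefficient of $D_i$ is sharp. Suppose $\mathcal X$ is a single point, $h_i=P_i$, $\mathbb E_Pw_i=1$ and $\sum_i\alpha_iw_i\equiv1$. Then every shared model $p$ satisfies*
$$\sum_i\alpha_iL_i(p\odot w_i)\ge\sum_i\alpha_i\big[L_i(h_i)+D_i(w_i)\big].$$

The models $h_i$ may be the output of any pFL method, serial methods included. Part (a) uses no data, and part (b) requires choosing only $n$ weights. The merge may still contain all $n$ models. The next theorem removes this dependence on $n$.

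**Theorem 2** (Size).

*(a) Suppose Assumption 1 holds with all $B_i\le B$. For any models $h_i$, supervisors $w_i$ and $\varepsilon>0$, at most $4B\ln k/\varepsilon$ patches by the pairs $(h_i,w_i)$ turn the uniform model into a shared model $p$ with*
$$L_i(p\odot w_i)\le L_i(h_i)+4D_i(w_i)+\varepsilon\quad\text{for all }i. \tag{8}$$

*(b) For every $B\ge2$ and $\varepsilon>0$, there are infinitely many $k$ for which the following holds. There are weights and label proportions with all $r_i\le B$, a number $\Gamma\ge n$, and classes with $|\mathcal H_i|\le\Gamma$. Let $\mathcal G$ be a set of shared models such that, for every label-skew federation with these weights and proportions, some $p\in\mathcal G$ and some bias vectors $w_i$ satisfy $L_i(p\odot w_i)\le\min_{\mathcal H_i}L_i+\varepsilon$ for all $i$. Then*
$$\ln|\mathcal G|\ge\frac{B\ln k}{96\,\varepsilon}\,\ln\Gamma .$$

In the setting of (b), a patch with supervisor $r_i$ is specified by $O(\ln\Gamma)$ bits. The two parts thus agree up to an absolute constant, whatever the architecture of the shared model. In particular, a shared model as small as one personalized model is not always enough.

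For an output $(\hat p,\hat w_1,\dots,\hat w_n)$, define
$$\mathcal E_i=\mathbb E\,L_i(\hat p\odot\hat w_i)-\min_{h\in\mathcal H_i}L_i(h),\qquad A_i=\min_{w\in\mathcal S_i}D_i(w).$$
The expectation is over the sample and the algorithm. Statements about $\mathcal E_i$ concern clients for which $\min_{\mathcal H_i}L_i$ is finite.

**Theorem 3** (Learning). *Suppose Assumptions 1 to 3 hold.*

*(a) In stationary mode, every client satisfies*
$$\mathcal E_i\le8A_i+\frac{8\ln|\mathcal S_i|}{m_i}+\frac{4B_i(1+\ln J)}N. \tag{9}$$

*(b) In compact mode, $\hat p$ has fewer than $T$ patches, and every client satisfies*
$$\mathcal E_i\le\Delta_i:=8A_i+\frac{8\ln|\mathcal S_i|}{m_i}+\frac{4B_i(2+\Lambda)\ln J}N+\frac{4B_i(1+\ln k)}T. \tag{10}$$

Training alone has worst-case rate $\ln|\mathcal H_i|/m_i$. In Eq. (9), only the complexity of the supervisor is divided by $m_i$. The complexity of the models is divided by $N/B_i$, which is at least $m_i$. A poor supervisor at one client does not affect the bound of any other client.

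With $B=\max_iB_i$, Eq. (10) gives $\mathcal E_i\le8A_i+\varepsilon$ using
$$T=O\Big(\frac{B\ln k}\varepsilon\Big),\qquad m_i=O\Big(\frac{\ln|\mathcal S_i|}\varepsilon\Big),\qquad N=O\Big(\frac{B\ln(kT)\ln J}\varepsilon\Big).$$
Thus the sample size depends on the number of patches only through a logarithm.

**Theorem 4** (Lower Bounds). *Suppose Assumption 2 holds, and let $M\ge1$ be an integer. In (a) and (b), the learner sees all the data and may output any model in place of $\hat p\odot\hat w_i$.*

*(a) Fix any weights and label proportions, known to the learner, and a client $i$. Let $y^*$ attain $B_i=\max_y\pi_i(y)/\bar\pi(y)$, and suppose*
$$B_iM/(2N)\le\min\{\pi_i(y^*),\,1-\pi_i(y^*)\}.$$
*There is a class $\mathcal H_i$ of $2^M$ models such that every learner has $\mathcal E_i\ge B_iM/(12N)$ on some label-skew federation with these proportions.*

*(b) Let $n\ge2$, $\alpha_i=1/n$ and $M\le4m_1$. There are classes of size at most $2^M$, with $|\mathcal S_1|=2^M$, such that every learner has $\mathcal E_1\ge\ln|\mathcal S_1|/(8m_1)$ on some federation with all $r_i\le2$ and all $A_i=0$.*

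*(c) Let $B\ge4$, $MB\le2N$, $n=2^M+1$ and $k=2M+1$. There are known weights and label proportions with all $r_i\le B$, and a class of two models common to all clients, with the following property. Every learner that outputs one shared model and bias vectors has $\max_i\mathcal E_i\ge B\ln(n-1)/(16N)$ on some label-skew federation with these proportions.*

In the setting of (c), running Algorithm 1 with only one client's two indices and its exact supervisor gives that client excess loss $O(B/N)$. Sharing one model therefore has a real statistical cost. In this setting its order is exactly $B\ln n/N$.

## 5. Consequences

### 5.1. Label Skew

**Corollary 1.** *Suppose Assumption 2 holds, the federation has label skew with known proportions, and all clients use one finite class $\mathcal H$.*

*(a) With the supervisors $\pi_i/\bar\pi$, stationary mode gives*
$$\mathcal E_i\le\frac{4(1+\ln(n|\mathcal H|))}N\,\max_y\frac{\pi_i(y)}{\bar\pi(y)}. \tag{11}$$

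*(b) For any $B\ge1$, one can learn a single shared model that serves every label distribution $\pi\le B\bar\pi$, including those of clients that never participate. With a bias vector computed from $\pi$, the expected excess loss over the best model in $\mathcal H$ for $\pi$ is at most $4B(2+\ln|\mathcal H|+k\ln N)/N$.*

If $|\mathcal H|=2^M$ and $M\ge\max\{1,\ln n\}$, Eq. (11) is at most $11B_iM/N$. Hence one shared model attains, up to an absolute constant, the minimax rate over classes of this size for every client that meets the sample-size condition of Theorem 4(a). This holds for every table of label proportions.

Cosine similarity does not determine this rate. Let $n$ equally weighted clients each put mass $1-\delta$ on a common label and mass $\delta$ on a private label. All cosine similarities tend to one as $\delta\to0$. Yet $B_i=n$, so for large $N$ collaboration cannot improve on the local rate $M/m_i$.

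### 5.2. Accuracy

Let $\operatorname{err}_i$ denote the misclassification probability on client $i$. A model predicts its most likely label, with ties broken in a fixed order.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal S_i$ be fixed finite supervisor classes and $\mathcal C_i$ fixed finite classes of classifiers. A variant of compact mode with fewer than $T$ patches gives every client*
$$\mathbb E\operatorname{err}_i(\hat p\odot\hat w_i)\le\min_{c\in\mathcal C_i}\operatorname{err}_i(c)+2\sqrt{\Delta_i},$$
*where $\Delta_i$ is given by Eq. (10) with $J=(1+\lceil\log_2N\rceil)\sum_i|\mathcal C_i|$.*

## 6. Conclusion

An additive supervisor can replace a personalized model as soon as it can tell its client's examples from those of the federation. The shared model can then carry the rest, with a number of patches independent of the number of clients.

Several limitations remain. The supervisors must approximate the joint density ratio, including any covariate shift, and they are not kept private. Algorithm 1 processes one example per round and enumerates the classes. Its guarantees hold in expectation for each client. We do not analyze the gradient training used by FedSimSup. Obtaining the same rates with few communication rounds is an open problem.

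## 7. Appendix: Proofs

### 7.1. Lemmas

Let $\mathrm{kl}(a,b)$ be the divergence between Bernoulli distributions with means $a$ and $b$. The function $d$ is homogeneous of degree one, and
$$d(a,b)\le\mathrm{kl}(a,b)\le2d(a,b)\qquad\text{for }a,b\in[0,1/2]. \tag{12}$$
Indeed, for $b>0$, both $d$ and $\mathrm{kl}$ vanish at $a=b$ together with their first derivatives in $a$. Their second derivatives are $1/a$ and $1/(a(1-a))$. For $b=0$, both are zero or both are infinite.

**Lemma 1** (Comparison). *Fix $(x,y)$, a shared model $p$ and a pair $(h,w)$. Let $r$ and $w=w(x,y)$ lie in $[0,B]$, with $d(r,w)<\infty$. Put $R=1+F/(4B)$ and*
$$\ell=r\ln\frac{h(y)}{(p\odot w)(y)},$$
*with $\ell=0$ if $r=0$. Then*
$$\ell\le F+d(r,w), \tag{13}$$
$$\ell\le4B\ln R+4d(r,w). \tag{14}$$
*If $\ln R\le\Lambda$ for some $\Lambda\ge0$, and $\kappa=1/(2+\Lambda)$, then also*
$$\ell\le\frac{4B}\kappa\ln(1+\kappa\ln R)+4d(r,w). \tag{15}$$

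*Proof.* If $w=0$, then $r=0$ and $F\ge0$, so all three claims hold. Otherwise let $\rho=h(y)/(p\odot w)(y)$, so that $F=w(\rho-1)$. Eq. (13) follows from $r\ln(w\rho/r)\le w\rho-r$.

Put $a=r/(2B)$ and $b=w/(2B)$. Concavity of the logarithm gives
$$\ln(1-b+b\sqrt\rho)\ge(1-a)\ln\frac{1-b}{1-a}+a\ln\frac{b\sqrt\rho}a=\frac a2\ln\rho-\mathrm{kl}(a,b),$$
where terms with coefficient $a=0$ are omitted. Since $R=1-b/2+(b/2)\rho$, concavity of the square root gives $1-b+b\sqrt\rho\le2\sqrt R-1$. Multiplying by $4B$ and using Eq. (12), we obtain
$$\ell\le4B\,\varphi(\ln R)+4d(r,w),\qquad\varphi(u)=\ln(2e^{u/2}-1).$$
Eq. (14) follows because $2\sqrt R-1\le R$.

For Eq. (15), compare $\varphi$ with $\psi(u)=\kappa^{-1}\ln(1+\kappa u)$ on $[\ln(3/4),\Lambda]$. Both vanish at zero, and
$$\varphi'(u)=\frac1{1+(1-e^{-u/2})},\qquad\psi'(u)=\frac1{1+\kappa u},$$
with positive denominators. For $0\le u\le\Lambda$ we have $1-e^{-u/2}\ge u/(2+u)\ge\kappa u$, so $\varphi'\le\psi'$. For $u\le0$ we have $1-e^{-u/2}\le u/2\le\kappa u$, so $\varphi'\ge\psi'$. Hence $\varphi\le\psi$ on the whole interval. ∎

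We apply Lemma 1 with $r=r_i(x,y)$. If $L_i(h)$ and $D_i(w)$ are finite, then $\mathbb E_P\ell=L_i(p\odot w)-L_i(h)$. If either is infinite, the corresponding upper bound on $L_i(p\odot w)$ is trivial.

**Lemma 2** (Balance). *For bounded supervisors, $p_\mu$ is continuous in $\mu$. On bounded sets of $\mu$ it is bounded away from zero, uniformly in $(x,y)$. The gains at $p_\mu$ satisfy $\sum_j\mu_jF_j(x,y)\le\theta$ for all $(x,y)$.*

*Proof.* All rates in Eq. (4) are positive. The stationary distribution is therefore unique and is a continuous function of the rates. The balance equation at $y$, with the self-transition counted on both sides, is
$$\sum_j\mu_j\langle p,w_j\rangle h_j(y)+\frac\theta k=p(y)\Big(\sum_j\mu_jw_j(y)+\theta\Big).$$
It gives $p(y)\ge\theta/\big(k(\theta+\sum_j\mu_j\sup w_j)\big)$. Dividing it by $p(y)$ gives $\sum_j\mu_jF_j=\theta-\theta/(kp(y))\le\theta$. ∎

**Lemma 3** (Approximate Balance). *A random patch list drawn from $\lambda$ satisfies, at every $(x,y)$, $\ln R_j\le\ln(k(T+1))$ for all $j$, and*
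$$\mathbb E\sum_j\lambda_j\ln R_j(x,y)\le\frac{1+\ln k}T.$$

*Proof.* Every $p_s$ is at least $1/(k(T+1))$, and $R_j=\operatorname{patch}_j(p)/p\le1/p$. This proves the first claim. Write $R_j[p]$ to show the dependence on $p$. By Eq. (6),
$$\ln R_{j_s}[p_{s-1}](y)\le\ln p_s(y)-\ln p_{s-1}(y)+1/T.$$
The sum of the right side over $s=1,\dots,T$ is at most $\ln k+1$. Take expectations, use the independence of $j_s$ and $p_{s-1}$, and divide by $T$. ∎

**Lemma 4** (Limits of Bias Vectors). *Fix a set of $c$ inputs, a set of $c$ labels and a shared model $p$. There is a distribution $\nu_p$ on the bijections $\sigma$ between these sets such that, for every bias vector $w$ and every $\sigma$,*
$$\prod_x(p\odot w)(\sigma(x)|x)\le\nu_p(\sigma).$$

*Proof.* Let $\nu_p(\sigma)$ be proportional to $\prod_xp(\sigma(x)|x)$. The vector $w\equiv0$ acts like $w\equiv1$, so assume $w\not\equiv0$. The left side is $\prod_xp(\sigma(x)|x)$ multiplied by $\prod_yw(y)/\prod_x\langle p(\cdot|x),w\rangle$, where $y$ ranges over the $c$ labels. This factor does not depend on $\sigma$, so the left side equals $C\nu_p(\sigma)$ for some constant $C$. Summing over $\sigma$ shows that $C$ is the probability that labels drawn independently from $p\odot w$ form such a bijection. Thus $C\le1$. ∎

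### 7.2. Proof of Theorem 1

Let $z_i(\lambda)=\mathbb E_PF_i$, with the gain evaluated at $p_\lambda$. By Lemma 2 and bounded convergence, $z_i$ is continuous and $\sum_i\lambda_iz_i(\lambda)\le\theta$. By Eq. (13),
$$L_i(p_\lambda\odot w_i)\le L_i(h_i)+D_i(w_i)+z_i(\lambda).$$
This proves (a).

For (b), put $e_i=\max\{z_i-\theta,0\}$ and $e=\sum_ie_i$. The map $\lambda_i\mapsto(\lambda_i+e_i)/(1+e)$ is continuous on the simplex, so it has a fixed point by Brouwer's theorem. At this point $e_i=e\lambda_i$. If $e>0$, then $z_i>\theta$ whenever $\lambda_i>0$, which contradicts $\sum_i\lambda_iz_i\le\theta$. Hence $z_i\le\theta$ for all $i$.

For (c), expanding the logarithms gives
$$\sum_i\alpha_i\big[L_i(p\odot w_i)-L_i(P_i)\big]=\sum_i\alpha_iD_i(w_i)+\mathrm{KL}(P\|p)+\sum_i\alpha_i\ln\langle p,w_i\rangle.$$
Jensen's inequality for the distribution $w_iP$ gives $\ln\langle p,w_i\rangle\ge\mathbb E_P[w_i\ln(p/P)]$. Since $\sum_i\alpha_iw_i\equiv1$, the last sum is at least $-\mathrm{KL}(P\|p)$. ∎

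### 7.3. Proof of Theorem 2

**(a)** Start from the uniform model. While some client $i$ violates Eq. (8), patch with $(h_i,w_i)$. By Eq. (14), a violation implies $\mathbb E_P\ln R>\varepsilon/(4B)$. By Eq. (5), the patch lowers the pooled loss $\mathbb E_P[-\ln p]$ by exactly $\mathbb E_P\ln R$. The pooled loss starts at $\ln k$ and stays nonnegative. The process therefore stops after at most $4B\ln k/\varepsilon$ patches.

**(b)** For an integer $c\ge3$, put $u=4\varepsilon/\ln c$ and $M=\lfloor B/(2u)\rfloor$. Take $c$ large enough that $u<1$ and $M\le c$. Then $M\ge1$. Let inputs and labels both range over $\{0\}\cup([M]\times[c])$. Thus $k=Mc+1\le c^3$, and
$$M\ge\frac B{4u}\ge\frac{B\ln k}{48\varepsilon}.$$

Client $l\in[M]$ has weight $1/(2M)$. It puts mass $u/c$ on each label $(l,v)$ and the rest on label $0$. One further client has weight $1/2$ and is uniform on $[M]\times[c]$. Each nonzero label has pooled mass at least $1/(2Mc)$, and label $0$ has pooled mass $(1-u)/2$. All ratios are therefore at most $\max\{2Mu,2\}\le B$.

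Given permutations $\sigma_1,\dots,\sigma_M$ of $[c]$, let input $(l,x)$ carry label $(l,\sigma_l(x))$, and let input $0$ carry label $0$. This defines $(c!)^M$ label-skew federations. Let $\mathcal H_l$ consist of the $\Gamma=c!$ deterministic models that apply a permutation on block $l$ and predict $0$ elsewhere. Then $\min_{\mathcal H_l}L_l=0$. The further client receives any single model. Note that $n=M+1\le c!$.

Let $\nu_{p,l}$ be the distribution of Lemma 4 for block $l$. For every bias vector $w$,
$$L_l(p\odot w)\ge-\frac uc\ln\nu_{p,l}(\sigma_l).$$
A loss of at most $\varepsilon$ thus requires $\nu_{p,l}(\sigma_l)\ge c^{-c/4}\ge(c!)^{-1/2}$, where we used $c!\ge c^{c/2}$. For a given $p$, at most $(c!)^{1/2}$ permutations $\sigma_l$ satisfy this. So $p$ serves at most $(c!)^{M/2}$ of the federations, and $\ln|\mathcal G|\ge(M/2)\ln\Gamma$. ∎

### 7.4. Proof of Theorem 3

Fix $j=(i,h)$. We may assume that $A_i$ and $L_i(h)$ are finite.

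**Supervisors.** Let $w\in\mathcal S_i$ attain $A_i$. Given the past and $(X_t,Y_t)$, the bit $Z_i^t$ has mean $\alpha_ir_i/2$, and the Bayesian mixture predicts $\alpha_iw_i^t/2$. The likelihood of the mixture is at least $1/|\mathcal S_i|$ times that of $w$. Take logarithms, compare both with the true likelihood, and take expectations:
$$\sum_t\mathbb E\,\mathbb E_P\,\mathrm{kl}\Big(\frac{\alpha_ir_i}2,\frac{\alpha_iw_i^t}2\Big)\le N\,\mathbb E_P\,\mathrm{kl}\Big(\frac{\alpha_ir_i}2,\frac{\alpha_iw}2\Big)+\ln|\mathcal S_i|.$$
All the arguments lie in $[0,1/2]$ by Assumption 1. Eq. (12) and homogeneity give
$$\frac1N\sum_t\mathbb E\,D_i(w_i^t)\le2A_i+\frac{2\ln|\mathcal S_i|}{m_i}. \tag{16}$$

**Weights.** All the factors $U^t_{j'}$ are bounded above and away from zero, by Lemmas 2 and 3 and the bound $R\ge3/4$. The final weight of $j$ is at most the final total weight, so
$$\sum_t\ln U_j^t\le\ln J+\sum_t\ln\sum_{j'}\lambda_{j'}^tU_{j'}^t. \tag{17}$$

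**Stationary mode.** Lemma 2 gives $\sum_{j'}\lambda_{j'}^tU_{j'}^t\le1+1/N$. Hence $\sum_t\ln R_j^t\le1+\ln J$. The example $(X_t,Y_t)$ has law $P$ and is independent of $(p^t,w_i^t)$. Eq. (14) therefore gives
$$\mathbb E\,L_i(p^t\odot w_i^t)-L_i(h)\le4B_i\,\mathbb E\ln R_j^t+4\,\mathbb E\,D_i(w_i^t).$$
Averaging over $t$ and applying Eq. (16) proves Eq. (9).

**Compact mode.** Condition on the earlier rounds and on $(X_t,Y_t)$. Then $p^t$ is still a random patch list drawn from $\lambda^t$. Lemma 3 and $\ln(1+v)\le v$ give
$$\mathbb E\ln\sum_{j'}\lambda_{j'}^tU_{j'}^t\le\kappa\,\mathbb E\sum_{j'}\lambda_{j'}^t\ln R_{j'}^t\le\frac{\kappa(1+\ln k)}T.$$
By Eq. (17),
$$\frac1N\sum_t\mathbb E\ln U_j^t\le\frac{\ln J}N+\frac{\kappa(1+\ln k)}T.$$
Lemma 3 also gives $\ln R_j\le\Lambda$ everywhere, so Eq. (15) applies:
$$\mathbb E\,L_i(p^t\odot w_i^t)-L_i(h)\le\frac{4B_i}\kappa\,\mathbb E\ln U_j^t+4\,\mathbb E\,D_i(w_i^t).$$
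Averaging over $t$ and applying Eq. (16) proves Eq. (10). ∎

### 7.5. Proof of Theorem 4

In each part the federation is indexed by a uniformly random $\sigma\in\{\pm1\}^M$. For each $l\in[M]$ we specify a set of *revealing* examples. This set has probability $1/(2N)$, and the probability of any example outside it does not depend on $\sigma_l$. With probability at least $1/2$, the sample contains no example that reveals $l$. On that event, $\sigma_l$ is uniform given the sample. We bound the average of the excess loss over $\sigma$, which yields the bound for some $\sigma$.

**(a)** Let $u=B_iM/(2N)$ and $\mathcal X=\{0\}\cup([M]\times\{\pm1\})$. Class $y^*$ puts mass $u/(M\pi_i(y^*))$ on each input $(l,\sigma_l)$. Every other class puts mass $u/(2M(1-\pi_i(y^*)))$ on each of the $2M$ nonzero inputs. The remaining mass is placed on $0$, and it is nonnegative by hypothesis. Let $\mathcal H_i$ consist of the true posteriors of client $i$ for the $2^M$ values of $\sigma$.

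The revealing examples for $l$ are those in block $l$ with label $y^*$. Their probability is $u/(MB_i)=1/(2N)$.

Under $P_i$, the input $(l,\sigma_l)$ has mass $3u/(2M)$, and $y^*$ has posterior $2/3$ there. The input $(l,-\sigma_l)$ has mass $u/(2M)$, and $y^*$ has posterior $0$ there. Suppose $l$ is not revealed and the learner gives $y^*$ probability $q$ at one of these two inputs. By Pinsker's inequality, the conditional expected excess loss at that input is at least
$$\frac u{2M}\big[3(2/3-q)^2+q^2\big]\ge\frac u{6M}.$$
All other contributions are nonnegative. Summing over the $2M$ inputs and multiplying by $1/2$ gives $u/6=B_iM/(12N)$.

**(b)** Let the labels be $\pm1$ and $\mathcal X=\{0\}\cup[M]$. Every client puts mass $1/(4m_1)$ on each input $l\in[M]$ and the rest on $0$. At input $l$, client 1 has label $\sigma_l$ and client 2 has label $-\sigma_l$. All other labels are fair coins.

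The pooled labels are fair coins. Hence $r_1(l,y)=1+\sigma_ly$ and $r_2(l,y)=1-\sigma_ly$, and the ratios equal one in all other cases. Let $\mathcal S_i$ and $\mathcal H_i$ consist of the possible ratios and posteriors of client $i$.

The revealing examples for $l$ have input $l$ and owner 1 or 2. Their probability is $(2/n)/(4m_1)=1/(2N)$. If $l$ is not revealed, the conditional expected loss of client 1 at $l$ is at least $\ln2$, while the true posterior has loss zero there. The excess loss is therefore at least $M\ln2/(8m_1)$.

**(c)** Let inputs and labels range over $\{0\}\cup([M]\times\{\pm1\})$. Input $(l,e)$ carries label $(l,\sigma_le)$, and input $0$ carries label $0$. Put $u=B/(2N)$, so that $Mu\le1$.

For each $V\subseteq[M]$ there is a client that puts mass $u/2$ on each label $(l,\pm1)$ with $l\in V$, and the rest on $0$. These $2^M$ clients share total weight $2/B$ equally. One further client has weight $1-2/B\ge1/2$ and holds only label $0$. Each block then has pooled mass $u/B=1/(2N)$, and all ratios are at most $B$. The revealing examples for $l$ are those in block $l$.

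The common class is $\{h_+,h_-\}$, where $h_\pm$ deterministically predicts $(l,\pm e)$ at $(l,e)$ and $0$ at $0$. The clients $V_\pm=\{l:\sigma_l=\pm1\}$ have zero loss under $h_\pm$, and every block belongs to exactly one of them. Applying Lemma 4 to each block gives
$$L_{V_+}(\hat p\odot\hat w_{V_+})+L_{V_-}(\hat p\odot\hat w_{V_-})\ge-\frac u2\sum_l\ln\nu_{\hat p,l}(\sigma_l).$$
If $l$ is not revealed, the conditional expectation of $-\ln\nu_{\hat p,l}(\sigma_l)$ is at least $\ln2$. The right side thus has expectation at least $Mu\ln2/4$. For some $\sigma$, one of the two clients has excess loss at least $Mu\ln2/8=B\ln(n-1)/(16N)$. ∎

### 7.6. Proofs of the Corollaries

**Corollary 1.** Part (a) is Eq. (9) with $\mathcal S_i=\{\pi_i/\bar\pi\}$ and $J=n|\mathcal H|$.

For (b), run the stationary server update on the $J=|\mathcal H|N^k$ fixed pairs $(h,w)$ with $h\in\mathcal H$ and $w\in\{B/N,2B/N,\dots,B\}^k$. Use the bound $B$ for every pair. As in Sec. 7.4, every pair satisfies $\sum_t\ln R_j^t\le1+\ln J$.

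Given $\pi$, round $r=\pi/\bar\pi$ up to a grid vector $w$. Then $d(r,w)\le w-r\le B/N$. Apply Eq. (14) with this $r$, integrate over $P$, and average over $t$. The expected excess loss is at most $4B(1+\ln J)/N+4B/N$. ∎

**Corollary 2.** We use the decision tests of outcome indistinguishability [11]. Let $q=p\odot w$ be the client's prediction under the model being patched, and let $\hat y$ be its most likely label. For $c\in\mathcal C_i$ and $\beta\in\{2^{-s}:s=0,\dots,\lceil\log_2N\rceil\}$, define
$$f(y)=\mathbf 1[y=c(x)]-\mathbf 1[y=\hat y],\qquad h_{c,\beta}(y)\propto q(y)e^{\beta f(y)}.$$
Run compact mode with these rules in place of $\mathcal H_i$.

Lemma 1 is pointwise, and Lemma 3 uses only that each patch returns a positive probability vector. Both remain valid when $h$ depends on $p$ and $w$. The argument of Sec. 7.4 therefore gives, for the final prediction $q$,
$$\mathbb E\,\mathbb E_{P_i}\ln(h_{c,\beta}/q)\le\Delta_i.$$

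By the choice of $\hat y$, we have $\langle q,f\rangle\le0$. Since $|f|\le1$, Hoeffding's lemma gives $\ln\langle q,e^{\beta f}\rangle\le\beta^2/2$. Hence $\ln(h_{c,\beta}/q)\ge\beta f-\beta^2/2$. Also $\mathbb E_{P_i}f=\operatorname{err}_i(q)-\operatorname{err}_i(c)$, so
$$\mathbb E\operatorname{err}_i(q)-\operatorname{err}_i(c)\le\Delta_i/\beta+\beta/2.$$
The claim is trivial if $\Delta_i>1$. Otherwise $J\ge2$ gives $1/N\le\Delta_i\le1$, so the grid contains some $\beta\in[\sqrt{\Delta_i},2\sqrt{\Delta_i}]$. This choice gives the bound $2\sqrt{\Delta_i}$. ∎
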